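# A Short Regret Analysis of Policy Optimization for Adversarial Linear Mixture MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Zhao and Li [2026] showed that policy optimization with dilated bonuses has high-probability regret $\widetilde{\mathcal O}(H^{3/2}\sqrt{SAK}+dH^{3/2}S^{3/2}\sqrt K)$ in adversarial linear mixture MDPs with unknown transitions and bandit feedback. We give a short, self-contained proof of this theorem for the same algorithm and parameters. The policy update and the least-squares transition estimator are both instances of exponential weights, and we analyze both with one martingale: the normalized reciprocal of the weight on a fixed point. At an action, this martingale bounds the regret directly, with no decomposition into bias and mirror-descent terms. At the true transition parameter, it gives a single inequality that shows both that the confidence sets are valid and that their total expected width is small. The proof has explicit constants and covers all comparators simultaneously against an adaptive adversary.

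## 1 INTRODUCTION

In an adversarial Markov decision process (MDP), a learner faces a new loss function in each episode and competes with the best fixed policy. Under bandit feedback and unknown transitions, it must estimate both the losses and the dynamics from its own trajectories. Policy optimization is attractive here because its update is a closed-form rule at each state.

For linear mixture transitions, Cheng et al. [2026] obtained $\sqrt K$ regret by combining the dilated bonuses of Luo et al. [2021] with a rectangular version of the vector least-squares (VLS) confidence set of Li et al. [2024]. Their proof has sixteen lemmas and splits the regret into four terms. It uses an implicit-exploration (IX) concentration inequality twice, Freedman's inequality, an imported self-normalized inequality, an elliptical potential lemma, and Azuma's inequality. This raises a question: *does each source of error need its own argument?*

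We show that it does not. If $\nu_{k+1}\propto\nu_k e^{-f_k}$, then at any point $x^\star$,

$$\frac{\nu_k(x^\star)}{\nu_{k+1}(x^\star)}=\mathbb E_{x\sim\nu_k}\,e^{f_k(x^\star)-f_k(x)}. \tag{1}$$

The product of the left sides telescopes. A bound on the conditional mean of the right side in one episode therefore gives a high-probability statement about the whole run. We bound this mean once for the policy and once for the transition estimator. The rest of the proof is a short estimate of the bonus at the initial state.

## 2 RELATED WORK

**Adversarial MDPs.** Upper occupancy bounds are due to Jin et al. [2020], and dilated bonuses to Luo et al. [2021]. Zhao et al. [2023] and Li et al. [2024] treat linear mixture MDPs by optimizing over occupancy measures. The algorithm and theorem studied here are those of Cheng et al. [2026]. Table 1 compares the two proofs.

Li and Tsuchiya [2026] improve the regret by a factor of $H$ with a different algorithm, based on regularized $Q$-functions. Their tabular analysis, which they extend to linear mixtures, has separate high-probability lemmas for two bias terms, the estimated regret, and the occupancy width. Schlisselberg et al. [2026] replace dilation by a variance-based bonus. Their bandit result assumes known dynamics and also treats the learner's bias, the comparator's bias, and the second moment separately. These two results concern other algorithms, and we do not claim their sharper rates.

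**Mixture martingales.** The martingale in Lemma 1 is not new. For likelihoods it is the prior-posterior ratio of Waudby-Smith and Ramdas [2020]. Kirschner et al. [2025] explain how its Gaussian case gives the ellipsoids of Abbasi-Yadkori et al. [2011]. The view of ridge regression as exponential weights appears in Vovk [2001], and using a logarithmic moment generating function to control estimation error follows Zhang [2006]. The reciprocal probability of the best arm has served as a Lyapunov function for stochastic bandits [Denisov and Walton, 2020]. Using the IX parameter to absorb the curvature of the exponential is the idea of Neu [2015].

To our knowledge, two steps are new in this analysis. The first is to apply the martingale to the bandit policy update itself, which removes the regret decomposition. The second is to obtain the cumulative width from the inequality that proves the confidence sets valid. The telescoping of dilated bonuses and the bound on their value follow Luo et al. [2021] and Cheng et al. [2026], and are proved again here.

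Table 1: Ingredients of the two proofs.

| Task | Cheng et al. [2026] | This paper |
|---|---|---|
| Reduce regret to bonuses | Four-term decomposition, exponential-weights regret bound, IX concentration twice, Freedman | Lemma 1 at an action |
| Bound the bonus | Joint maximizer, occupancy recursion | Same idea, with a coupling |
| Validate the confidence sets and sum their widths | Imported self-normalized bound, elliptical potential, Azuma | Lemma 1 at $\theta_h^\star$ |

## 3 PROBLEM SETTING

**Layered episodic MDP.** There are $S$ states, divided into nonempty layers $\mathcal S_0,\dots,\mathcal S_H$, so $S\ge H$. Each episode starts at $s_0\in\mathcal S_0$ and advances one layer per step. There are $A\ge2$ actions; with one action the regret is zero. We omit the layer index when a state determines it. Sums over $(s,a)$ range over nonterminal states.

**Adversarial losses and bandit feedback.** Before episode $k\le K$, an adversary chooses losses $\ell_k(s,a)\in[0,1]$, possibly depending on the past. The learner runs a policy $\pi_k$ under an unknown kernel $P^\star$. It sees the trajectory $(s_{k,0},a_{k,0},\dots,s_{k,H})$ and the losses along it. We write $\mathbb E_k$ for expectation given everything before this rollout, including $\ell_k$.

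**Value functions and occupancies.** Let $V_k^\pi(s)$ be the expected loss-to-go of $\pi$ under $\ell_k$ and $P^\star$, with value zero on $\mathcal S_H$. Write $P^\star F(s,a)=\sum_{s'}P^\star(s'\mid s,a)F(s')$, and set $V_k=V_k^{\pi_k}$ and $Q_k=\ell_k+P^\star V_k$. Let $q^{\pi,P}(s,a)$ be the probability that $\pi$ visits $(s,a)$ under the kernel $P$.

**Linear mixture transitions.** For $s\in\mathcal S_h$, we have $P^\star(\cdot\mid s,a)=\Phi(s,a)\theta_h^\star$. The matrix $\Phi(s,a)\in\mathbb R^{|\mathcal S_{h+1}|\times d}$ is known, and its rows have Euclidean norm at most one. The unknown parameter satisfies $\|\theta_h^\star\|_2\le B_\theta$.

**Regret.** We study

$$\mathrm{Reg}(K)=\max_\pi\sum_{k=1}^K\big(V_k(s_0)-V_k^\pi(s_0)\big).$$

## 4 ALGORITHM

We restate Algorithm 1 of Cheng et al. [2026]. Its inputs are $\eta,\lambda>0$ and $\delta\in(0,1)$. Set $\gamma=2\eta H$ and $\alpha=1+1/H$. The first policy $\pi_1$ is uniform.

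### 4.1 RECTANGULAR CONFIDENCE SETS

Let $\Phi_{k,h}=\Phi(s_{k,h},a_{k,h})$, and let $\mathbf e_{k,h}$ be the indicator vector of $s_{k,h+1}$. The VLS estimator and its radius are

$$\Lambda_{k,h}=\lambda I+\sum_{i\le k}\Phi_{i,h}^\top\Phi_{i,h},\qquad \hat\theta_{k,h}=\Lambda_{k,h}^{-1}\sum_{i\le k}\Phi_{i,h}^\top\mathbf e_{i,h},$$

$$\beta_k=\sqrt\lambda B_\theta+\sqrt{2\ln\frac H\delta+d\ln\Big(4+\frac{4Sk}{\lambda d}\Big)}.$$

For $s\in\mathcal S_h$, let $\mathcal C_0(s,a)$ be the simplex $\Delta(\mathcal S_{h+1})$. For $k\ge1$, let

$$\mathcal C_k(s,a)=\Delta(\mathcal S_{h+1})\cap\big\{\Phi(s,a)\theta:\ \|\theta-\hat\theta_{k,h}\|_{\Lambda_{k,h}}\le\beta_k\big\}.$$

To keep the algorithm defined, we replace an empty set by the singleton containing the uniform distribution. This never happens on the event where we prove the bound.

The set $\mathcal P_k$ consists of all kernels with $P(\cdot\mid s,a)\in\mathcal C_k(s,a)$ for every $(s,a)$. The occupancy envelopes are

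$$u_k(s,a)=\max_{P\in\mathcal P_{k-1}}q^{\pi_k,P}(s,a),\qquad \underline u_k(s,a)=\min_{P\in\mathcal P_{k-1}}q^{\pi_k,P}(s,a).$$

### 4.2 DILATED BONUSES AND OMD UPDATE

Let $I_k(s,a)$ indicate a visit to $(s,a)$ in episode $k$, and let $L_{k,h}=\sum_{t=h}^{H-1}\ell_k(s_{k,t},a_{k,t})$. For $s\in\mathcal S_h$, define

$$\widehat Q_k(s,a)=\frac{L_{k,h}I_k(s,a)}{u_k(s,a)+\gamma},\qquad \tilde b_k(s,a)=H\,\frac{3\gamma+u_k(s,a)-\underline u_k(s,a)}{u_k(s,a)+\gamma},$$

and $b_k(s)=\sum_a\pi_k(a\mid s)\tilde b_k(s,a)$. Starting from $W_k=0$ on $\mathcal S_H$, the dilated bonus is computed backward by

$$B_k(s,a)=b_k(s)+\max_{p\in\mathcal C_{k-1}(s,a)}\langle p,W_k\rangle,\qquad W_k(s)=\alpha\sum_a\pi_k(a\mid s)B_k(s,a). \tag{2}$$

The online mirror descent (OMD) update is

$$\pi_{k+1}(a\mid s)\propto\pi_k(a\mid s)\exp\big(-\eta(\widehat Q_k(s,a)-B_k(s,a))\big). \tag{3}$$

The policy $\pi_k$, the envelopes, and the bonuses are all fixed under $\mathbb E_k$.

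## 5 MAIN RESULT

Write $\beta=\beta_K$ and $\iota=\ln(2SA^2/\delta)$. Both exceed one.

**Theorem 1** (High-probability regret bound; Cheng et al., 2026). *Let $\eta=\min\big\{\frac1{24H^3},\sqrt{\frac{\ln A}{HSAK}}\big\}$ and $\gamma=2\eta H$. With probability at least $1-\delta$, the algorithm of Section 4 satisfies*

$$\mathrm{Reg}(K)\le20\,\iota\,H^{3/2}\sqrt{SAK}+(24\iota+12\beta^2)\,H^{3/2}S^{3/2}\sqrt K. \tag{4}$$

*In particular, $\mathrm{Reg}(K)\le\widetilde{\mathcal O}\big(H^{3/2}\sqrt{SAK}+dH^{3/2}S^{3/2}\sqrt K\big)$.*

**Remark 1** (Comparison to the original statement). Inequality (4) holds for all $K$, $\lambda$ and $B_\theta$. The $\widetilde{\mathcal O}$ form uses the original paper's convention that $\beta=\widetilde{\mathcal O}(\sqrt d)$, which holds when $\lambda B_\theta^2=\widetilde{\mathcal O}(d)$. Our good event does not depend on the comparator, which may therefore be chosen after the adaptive losses are realized.

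**Analysis outline.** Define the total-variation diameter of a local confidence set and its mean along an episode:

$$r_k(s,a)=\max_{p,p'\in\mathcal C_{k-1}(s,a)}\tfrac12\|p-p'\|_1,\qquad \rho_{k,h}=\mathbb E_k\,r_k(s_{k,h},a_{k,h}).$$

Both lie in $[0,1]$. Appendix A gives the complete proof in three steps.

**Step 1 (policy update).** We apply (1) to $\pi_k(\cdot\mid s)$. The conditional mean is bounded by the exponential of a Bellman residual of $V_k-W_k$. These residuals telescope along any policy, so the regret is at most $H\iota/\eta+\sum_kW_k(s_0)$ (Lemma 2).

**Step 2 (bonus value).** Unrolling (2) bounds $W_k(s_0)$ by $9\gamma HSA+6HS\sum_h\rho_{k,h}$ (Lemma 3).

**Step 3 (transition estimation).** We apply (1) to the Gaussian density centered at the VLS estimate. This shows at once that $P^\star$ stays in the confidence sets and that $\sum_{k,h}\rho_{k,h}\le2\beta^2\sqrt{SHK}$ (Lemma 4).

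## 6 CONCLUSION

The regret bound of Cheng et al. [2026] follows from two applications of one martingale and a bound on the bonus. The linear mixture assumption enters only in Lemma 4, so Lemmas 2 and 3 also apply to other compact rectangular confidence sets built from past data. We leave open whether the same method can shorten the analysis of algorithms with better horizon dependence.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Y. Cheng, C. Zhao, and S. Li. Policy optimization for adversarial linear mixture MDPs with unknown transitions and bandit feedback. *UAI*, PMLR 337:1249–1270, 2026.

D. Denisov and N. Walton. Regret analysis of a Markov policy gradient algorithm for multi-arm bandits. arXiv:2007.10229, 2020.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

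C. Jin, T. Jin, H. Luo, S. Sra, and T. Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. *ICML*, 2020.

J. Kirschner, A. Krause, M. Meziu, and M. Mutný. Confidence estimation via sequential likelihood mixing. arXiv:2502.14689, 2025.

L.-F. Li, P. Zhao, and Z.-H. Zhou. Improved algorithm for adversarial linear mixture MDPs with bandit feedback and unknown transition. *AISTATS*, 2024.

M. Li and T. Tsuchiya. Closing the horizon gap in policy optimization for adversarial MDPs. arXiv:2610.12362, 2026.

H. Luo, C.-Y. Wei, and C.-W. Lee. Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. *NeurIPS*, 2021.

G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.

O. Schlisselberg, A. Cohen, and Y. Mansour. Improved regret via variance-aware policy optimization in adversarial MDPs. arXiv:2611.17469, 2026.

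J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

V. Vovk. Competitive on-line statistics. *International Statistical Review*, 69:213–248, 2001.

I. Waudby-Smith and A. Ramdas. Confidence sequences for sampling without replacement. *NeurIPS*, 2020.

T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34:2180–2210, 2006.

C. Zhao, R. Yang, B. Wang, and S. Li. Learning adversarial linear mixture Markov decision processes with bandit feedback and unknown transition. *ICLR*, 2023.

## A PROOFS AND TECHNICAL DETAILS

We use three textbook facts.

- **Ville's inequality** [Ville, 1939]. A nonnegative martingale starting at one stays at most $1/\varepsilon$ at all times with probability at least $1-\varepsilon$.
- **Hoeffding's lemma** [Hoeffding, 1963]. If $X$ has mean zero and lies in an interval of length $c$, then $\mathbb Ee^X\le e^{c^2/8}$.
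- **A Gaussian integral.** If $Y\sim\mathcal N(\mu,\sigma^2)$, then $\mathbb Ee^{-Y^2/4}=(1+\sigma^2/2)^{-1/2}e^{-\mu^2/(4+2\sigma^2)}$.

### A.1 THE RECIPROCAL-WEIGHT MARTINGALE

**Lemma 1.** *Let $\nu_1$ be a fixed positive probability density on a finite set or on $\mathbb R^d$. Let $\nu_{k+1}\propto\nu_ke^{-f_k}$, where the real function $f_k$ is bounded below and determined by the first $k$ episodes. Fix a point $x^\star$ and put*

$$m_k=\mathbb E_{x\sim\nu_k}\,\mathbb E_k\,e^{f_k(x^\star)-f_k(x)}.$$

*With probability at least $1-\varepsilon$, for all $k\le K$,*

$$\sum_{i\le k}\ln\frac1{m_i}\le\ln\frac{\nu_{k+1}(x^\star)}{\varepsilon\,\nu_1(x^\star)}.$$

*Proof.* By (1), $m_k=\mathbb E_k[\nu_k(x^\star)/\nu_{k+1}(x^\star)]$. This is positive and finite, since an episode has finitely many possible trajectories. Hence $\nu_1(x^\star)/\big(\nu_{k+1}(x^\star)\,m_1\cdots m_k\big)$ is a positive martingale starting at one. Apply Ville's inequality and take logarithms. □

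### A.2 FROM THE POLICY UPDATE TO REGRET

**Lemma 2.** *Let $\eta\le1/(24H^3)$. Outside an event of probability at most $\delta/2$, if $P^\star\in\mathcal P_{k-1}$ for all $k\le K$, then*

$$\mathrm{Reg}(K)\le\frac{H\iota}\eta+\sum_{k=1}^KW_k(s_0).$$

*Proof.* For each $(s,a)$, apply Lemma 1 to the update (3), with

$$\nu_k=\pi_k(\cdot\mid s),\qquad f_k=\eta(\widehat Q_k-B_k)(s,\cdot),\qquad x^\star=a,\qquad\varepsilon=\frac{\delta}{2SA}.$$

Since $\nu_1(a)=1/A$ and $\nu_{K+1}(a)\le1$, with probability at least $1-\delta/2$,

$$\sum_{k=1}^K\ln\frac1{m_k(s,a)}\le\iota\qquad\text{for all }(s,a). \tag{5}$$

We now bound $m_k(s,a)$ when $P^\star\in\mathcal P_{k-1}$. Suppress $k$ and $s\in\mathcal S_h$. Write $L=L_{k,h}$ and $q(\cdot)=q^{\pi_k,P^\star}(s,\cdot)$, so that $\underline u\le q\le u$. We will twice use

$$e^x-1\le\frac x{1-x}\qquad(x<1), \tag{6}$$

which is a rearrangement of $1-x\le e^{-x}$.

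**Comparing two actions.** For $a'\ne a$, let $X=\eta(\widehat Q(a)-\widehat Q(a'))$. We have $0\le\eta L\le\gamma/2$, so $X\le1/2$. At most one of $I(a)$ and $I(a')$ is nonzero. Thus (6) gives

$$e^X-1\le\frac{\eta LI(a)}{u(a)+\gamma-\eta L}-\frac{\eta LI(a')}{u(a')+\gamma+\eta L}\le\frac{\eta LI(a)}{u(a)+\gamma/2}-\frac{\eta LI(a')}{u(a')+3\gamma/2}.$$

At every action, $\mathbb E_k[LI]=qQ$ by the Markov property. Also $0\le Q\le H$, $q\le u$, and

$$0\le1-\frac q{u+3\gamma/2}\le\frac{3\gamma+u-\underline u}{u+\gamma}=\frac{\tilde b}H.$$

Taking expectations yields

$$\mathbb E_k\,e^{\eta(\widehat Q(a)-\widehat Q(a'))}\le1+z(a'),\qquad z(a'):=\eta\big(Q(a)-Q(a')+\tilde b(a')\big). \tag{7}$$

This also holds for $a'=a$, because $\tilde b\ge0$.

**Including the bonus.** Since $0\le\tilde b\le3H$ at every state, recursion (2) gives

$$0\le B\le3H\sum_{j=0}^{H-1}\alpha^j=3H^2(\alpha^H-1)\le6H^2.$$

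Hence $y:=\eta B(a')\in[0,\frac1{4H}]$ and $z:=z(a')\le4\eta H\le\frac1{6H}$. By (6),

$$e^y(1+z)=1+z+(e^y-1)(1+z)\le1+z+y\,\frac{1+\frac1{6H}}{1-\frac1{4H}}\le1+z+\alpha y.$$

The last step uses $\alpha(1-\frac1{4H})\ge1+\frac1{2H}$. Multiplying (7) by $e^{\eta B(a')-\eta B(a)}$ and averaging over $a'\sim\pi_k(\cdot\mid s)$ now gives

$$m_k(s,a)\le e^{-\eta B_k(s,a)}\Big(1+\eta\big[Q_k(s,a)-V_k(s)+b_k(s)+W_k(s)\big]\Big).$$

Because $P^\star\in\mathcal P_{k-1}$, recursion (2) implies $B_k(s,a)\ge b_k(s)+P^\star W_k(s,a)$. Put $U_k=V_k-W_k$. Using $Q_k=\ell_k+P^\star V_k$ and $1+x\le e^x$, we obtain

$$\ln\frac1{m_k(s,a)}\ge\eta\big(U_k(s)-\ell_k(s,a)-P^\star U_k(s,a)\big). \tag{8}$$

**Telescoping.** Take any policy $\pi$. Multiply (8) by $q^{\pi,P^\star}(s,a)$ and sum over $(s,a)$. Since $U_k=0$ on $\mathcal S_H$, the right side telescopes across layers to $\eta(U_k(s_0)-V_k^\pi(s_0))$. The weights have total mass $H$, so summing over $k$ and using (5) gives

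$$\sum_{k=1}^K\big(V_k(s_0)-W_k(s_0)-V_k^\pi(s_0)\big)\le\frac{H\iota}\eta.\qquad\square$$

### A.3 BOUNDING THE BONUS VALUE

**Lemma 3.** *If $P^\star\in\mathcal P_{k-1}$, then $W_k(s_0)\le9\gamma HSA+6HS\sum_h\rho_{k,h}$.*

*Proof.* Choosing a maximizer in (2) at each $(s,a)$ defines a kernel $P^b\in\mathcal P_{k-1}$. Unroll (2), and use $\alpha^H<3$ and $q^{\pi_k,P^b}\le u_k$:

$$W_k(s_0)=\sum_{h=0}^{H-1}\alpha^{h+1}\sum_{s\in\mathcal S_h,\,a}q^{\pi_k,P^b}(s,a)\,\tilde b_k(s,a)\le3H\sum_{s,a}\big(3\gamma+u_k(s,a)-\underline u_k(s,a)\big).$$

For any $P\in\mathcal P_{k-1}$, couple the runs of $\pi_k$ under $P$ and $P^\star$. Until they separate, use the same action in both and couple the next states maximally. At $(s,a)$ they then separate with probability at most $r_k(s,a)$. So the probability that they ever separate is at most $\sum_h\rho_{k,h}$, and this also bounds the difference between their probabilities of visiting any given state. Therefore

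$$u_k(s,a)-\underline u_k(s,a)\le2\pi_k(a\mid s)\sum_h\rho_{k,h}.$$

Summing over $(s,a)$ proves the claim. □

### A.4 VALIDITY AND WIDTH OF THE VLS CONFIDENCE SETS

**Lemma 4.** *With probability at least $1-\delta/2$, we have $P^\star\in\mathcal P_k$ for all $0\le k\le K$, and*

$$\sum_{k=1}^K\sum_{h=0}^{H-1}\rho_{k,h}\le2\beta^2\sqrt{SHK}.$$

*Proof.* Fix a layer $h$, suppress its index, and put $n=|\mathcal S_{h+1}|$. Let $\nu_k$ be the density of $\mathcal N(\hat\theta_{k-1},\Lambda_{k-1}^{-1})$. Completing the square shows that $\nu_{k+1}\propto\nu_ke^{-f_k}$ with $f_k(\theta)=\frac12\|\Phi_k\theta-\mathbf e_k\|_2^2$. We apply Lemma 1 at $x^\star=\theta^\star$.

**One episode.** For fixed $\theta$, write $v=\Phi_k(\theta-\theta^\star)$. Then

$$f_k(\theta^\star)-f_k(\theta)=\langle v,\mathbf e_k-\Phi_k\theta^\star\rangle-\tfrac12\|v\|_2^2.$$

Given the history through $(s_{k,h},a_{k,h})$, the inner product has mean zero. It lies in an interval of length $\max_jv_j-\min_jv_j\le\sqrt2\|v\|_2$. Hoeffding's lemma therefore gives

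$$m_k\le\mathbb E_k\,\mathbb E_{\theta\sim\nu_k}\,e^{-\|v\|_2^2/4}\le1. \tag{9}$$

For $k\ge2$ we sharpen this. Fix the visited pair, let $r=r_k(s_{k,h},a_{k,h})$, and suppose $r>0$. Take $\theta',\theta''$ in the ellipsoid of round $k-1$ whose images under $\Phi_k$ attain this diameter. Let $\xi$ be the unit vector along $\Phi_k(\theta'-\theta'')$.

Under $\theta\sim\nu_k$, the variable $Y=\langle\xi,v\rangle$ is Gaussian with standard deviation $\sigma=\|\Phi_k^\top\xi\|_{\Lambda_{k-1}^{-1}}$. By Cauchy–Schwarz,

$$\frac{2r}{\sqrt n}\le\|\Phi_k(\theta'-\theta'')\|_2=\langle\Phi_k^\top\xi,\theta'-\theta''\rangle\le2\beta\sigma.$$

Thus $\sigma^2\ge w:=r^2/(n\beta^2)$, and $w\le1$. Since $Y^2\le\|v\|_2^2$, the Gaussian integral gives

$$\mathbb E_{\theta\sim\nu_k}\,e^{-\|v\|_2^2/4}\le(1+w/2)^{-1/2}\le1-w/6.$$

The last inequality holds at $w=0$ and $w=1$, and hence between them by convexity. The display is trivially true when $r=0$. Substituting it into (9) and using $\mathbb E_k[r^2]\ge\rho_{k,h}^2$, we find

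$$\ln\frac1{m_k}\ge1-m_k\ge\frac{\rho_{k,h}^2}{6n\beta^2}\qquad(k\ge2).$$

**All episodes.** The formula for the Gaussian density gives

$$2\ln\frac{\nu_{k+1}(\theta^\star)}{\nu_1(\theta^\star)}=\ln\det\frac{\Lambda_k}\lambda+\lambda\|\theta^\star\|_2^2-\|\theta^\star-\hat\theta_k\|_{\Lambda_k}^2.$$

Use Lemma 1 with $\varepsilon=\delta/(2H)$, recalling that $m_1\le1$. With probability at least $1-\delta/(2H)$, for all $k\le K$,

$$\|\theta^\star-\hat\theta_k\|_{\Lambda_k}^2+\frac1{3n\beta^2}\sum_{i=2}^k\rho_{i,h}^2\ \le\ \lambda B_\theta^2+\ln\det\frac{\Lambda_k}\lambda+2\ln\frac{2H}\delta\ \le\ \beta_k^2. \tag{10}$$

For the last step, $\operatorname{tr}\Lambda_k\le\lambda d+Sk$ and AM–GM give $\ln\det(\Lambda_k/\lambda)\le d\ln(1+\frac{Sk}{\lambda d})$, and we use $2\ln2\le d\ln4$.

Take a union bound over the layers. The first term of (10) shows that $P^\star\in\mathcal P_k$ for $k\ge1$, while $\mathcal P_0$ contains every kernel. The second term, with $\rho_{1,h}\le1$, shows that

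$$\sum_{k=1}^K\rho_{k,h}^2\le1+3n\beta^4\le4|\mathcal S_{h+1}|\beta^4.$$

Hence $\sum_{k,h}\rho_{k,h}^2\le4S\beta^4$. Cauchy–Schwarz over these $HK$ terms finishes the proof. □

### A.5 PROOF OF THEOREM 1

With probability at least $1-\delta$, the conclusions of Lemmas 2 and 4 both hold. Combining them with Lemma 3 and $\gamma=2\eta H$ gives

$$\mathrm{Reg}(K)\le\frac{H\iota}\eta+18\eta H^2SAK+12\beta^2H^{3/2}S^{3/2}\sqrt K.$$

For the chosen $\eta$, the first two terms sum to at most

$$24\iota H^4+\Big(\frac\iota{\sqrt{\ln A}}+18\sqrt{\ln A}\Big)H^{3/2}\sqrt{SAK}\ \le\ 24\iota H^4+20\iota H^{3/2}\sqrt{SAK}.$$

If $K\ge H^2$, then $H^4\le H^3\sqrt K\le H^{3/2}S^{3/2}\sqrt K$ because $S\ge H$, and (4) follows. If $K<H^2$, then (4) follows from the trivial bound $\mathrm{Reg}(K)\le HK\le H^2\sqrt K$. □
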